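\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\Pp}{P_{\mathrm p}}
\newcommand{\Pin}{P_{\mathrm i}}
\newcommand{\eps}{\varepsilon}

\title{When Insurance Cannot Expand Access:\\ Producer--Insurer Games with Log-Concave Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

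\begin{document}
\maketitle

\begin{abstract}
Does voluntary insurance bring a monopolist's drug to more patients? In the producer--insurer game of Coculescu, Janisch and Leh\'ericy, where production is costless and agents know their reservation prices when they insure, examples go both ways. We settle the question for a nonparametric class of populations. Suppose that the log reservation price has a log-concave density, and that log perceived risk is a nonnegative multiple of it plus independent noise with increasing hazard rate. Then, in every subgame-perfect equilibrium, the drug is at least as expensive as without insurance and no more patients are treated. If the noise has a log-concave density, this remains true when the insurer may offer any menu of premiums and random co-payments, because a single full-coverage contract is optimal. The bound on access also holds under actuarially fair insurance and under efficient negotiation between the two firms. None of the three hypotheses of the equilibrium theorem can be dropped, and the loss of access can be nearly total.
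\end{abstract}

\section{Introduction}

A standard argument for insuring expensive treatments is that people who could not pay the price may be able to pay a premium. At a given drug price the argument is correct. A patent holder, however, reacts to insurance. If it raises its price, some uninsured patients lose the treatment while some insured patients gain it. Which group is larger?

Coculescu, Janisch and Leh\'ericy \cite{CJL} built a game in which this question can be asked. A producer posts a price and an insurer answers with a premium. Agents, who differ in their perceived risk $p$ and their reservation price $\psi$, then choose between insurance, out-of-pocket purchase and no treatment. These authors prove that the producer never loses from the insurer's presence. For price and access they give examples of both signs and conclude that the answer depends on the law of $(p,\psi)$. They give no criterion that decides it.

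In this paper we give such a criterion. For a class that contains every family simulated in \cite{CJL}, insurance does not increase the number of treated patients, whatever the parameters and the incidence of the disease.

The mechanism has two parts. First, insurance gives each agent a perceived proportional discount on the drug. A monopolist without costs absorbs a common discount entirely and sells the same quantity. Unequal discounts spread demand out, and the monopolist then sells less. Second, a strategic insurer does not restrain the producer. When the price rises, the insurer's best reply makes the proportional discounts larger.

\subsection{Characteristics of the populations considered}

\textit{1. Log-concave log reservation prices.} We assume that $\log\psi$ has a log-concave density. This holds if $\psi$ is exponential, gamma, Weibull, lognormal, Pareto, uniform, or generalized beta of the second kind, which covers the usual parametric models of income and wealth. The property is preserved by products of independent factors, such as wealth and perceived efficacy.

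\textit{2. No negative dependence.} Perceived risk is independent of the reservation price, or increases with it at a constant elasticity.

\textit{3. Regular beliefs.} The remaining variation in $\log p$ has an increasing hazard rate. In the independent case, every Beta law for $p$ qualifies.

\subsection{Related literature}

The access motive for insurance is due to Nyman \cite{Nyman}, and the feedback from insurance to medical prices goes back at least to Feldstein \cite{Feldstein}. Garber, Jones and Romer \cite{GJR} study monopoly pricing under a given coinsurance rate. Lakdawalla and Sood \cite{LS} show that insurance acts as a two-part tariff and can remove the deadweight loss of monopoly. Apart from \cite{CJL}, the closest work is that of Besanko, Dranove and Garthwaite \cite{BDG}. They show that coverage relaxes liquidity constraints, raises the monopoly price, and may leave consumers worse off. Di Giovan Paolo and Higueras \cite{DH} derive the optimal menu of a monopoly insurer when care is supplied competitively and severity is learned after contracting. We know of no earlier theorem that signs the effect on the number of treated patients over a nonparametric class, with both firms acting strategically.

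Three ideas are borrowed. The Jensen inequality in Lemma~\ref{lem:jensen} is a differential form of the theorem of Lewis and Thompson \cite{LT} that log-concave laws are dispersive. With exogenous discounts, it is also an instance of the curvature arguments that sign the output effect of third-degree price discrimination \cite{Robinson,ACV,Cowan}. The comparative statics in Lemma~\ref{lem:reply} use the composition formula of total positivity \cite{Karlin}. Finally, the proof of Theorem~\ref{thm:menus} reduces a two-dimensional screening problem to Myerson's \cite{Myerson} along conditional quantile curves, following Haghpanah and Hartline \cite{HH}.

\subsection{Contribution of the present research}

As in \cite{CJL}, production is costless, true incidence is the same for all agents, and reservation prices are known when insurance is bought. We prove the following.

\begin{itemize}
\item[-] \textit{Access and price.} Under the three hypotheses above, every subgame-perfect equilibrium has weakly lower access and a weakly higher price than the market without insurance. The inequalities are strict, for example, for all independent Beta--exponential populations (Theorem~\ref{thm:main}).
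\item[-] \textit{Contract design.} If the residual in $\log p$ also has a log-concave density, a single full-coverage contract is optimal among all menus of nonnegative premiums and random co-payments. The conclusion therefore survives when the insurer designs its contracts (Theorem~\ref{thm:menus}).
\item[-] \textit{Competition and negotiation.} Suppose only that $\log\psi$ is log-concave and that $p$ is stochastically increasing in $\psi$. Then fair premiums do not raise access above the uninsured level. Nor does efficient bargaining between the firms over the price and a finite menu of self-financing contracts (Theorem~\ref{thm:bargain}).
\item[-] \textit{Sharpness.} If any one of the three hypotheses is removed, access can rise. Among smooth laws with increasing price elasticity, taken together with their powers, log-concavity is exactly the required condition (Theorem~\ref{thm:converse} and Examples~\ref{ex:negative}--\ref{ex:hazard}). Within the hypotheses, access can fall from $1/e$ to almost zero (Example~\ref{ex:collapse}).
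\end{itemize}

\section{The model}

\subsection{The population of agents}

The disease has incidence $r\in(0,1)$. A randomly chosen agent has characteristics $(p,\psi)$ with law $\mu$, where $p$ and $\psi$ are positive and have finite means. In \cite{CJL}, $p\le1$. We do not need this bound, so $p$ may be any decision weight, for instance a lognormal one. All our counterexamples satisfy $p\le1$.

At drug price $\theta$ and premium $\pi$, an agent insures if $p(\psi\wedge\theta)>\pi$. An uninsured agent who is diagnosed buys the drug if $\psi>\theta$. Let $\A$ and $\T$ be the masses of these two groups. \emph{Access} is the share of diagnosed agents who are treated:
\[
Q(\theta,\pi):=\A(\theta,\pi)+\T(\theta,\pi)=\P(\psi>\theta\text{ or }p\psi>\pi).
\]

\begin{assumptions}
We use the following hypotheses, where $u:=\log\psi$.
\begin{itemize}
\item[(H1)] $u$ has a log-concave density $f$.
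\item[(H2)] $\log p=\rho u+\eps$, where $\rho\ge0$ and $\eps$ is independent of $u$.
\item[(H3)] $\eps$ has a density, and $\bar G(y):=\P(\eps>y)$ is log-concave.
\end{itemize}
\end{assumptions}

Independence is the case $\rho=0$. Nondegenerate bivariate lognormal populations with nonnegative correlation satisfy (H1)--(H3).

We use two facts on log-concave functions. By Pr\'ekopa's theorem \cite{Prekopa}, if $\varphi$ is log-concave on $\R^2$, then $y\mapsto\int\varphi(y,s)\dd s$ is log-concave. In particular, (H3) holds if $\eps$ has a log-concave density. Also, a log-concave $\varphi:\R\to\R_+$ satisfies
\begin{equation}\label{eq:four}
\varphi(y+c)\,\varphi(y+d)\ge\varphi(y)\,\varphi(y+c+d)\qquad\text{for all }y\in\R,\ c,d\ge0.
\end{equation}

\subsection{The producer--insurer game}

The profits of the producer and the insurer are
\[
\Pp(\theta,\pi)=r\theta\,Q(\theta,\pi),\qquad \Pin(\theta,\pi)=(\pi-r\theta)\,\A(\theta,\pi).
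\]

\begin{definition}[Subgame-perfect equilibrium]
A price $\theta^*$ and a function $\pi(\cdot)$ form a \emph{subgame-perfect equilibrium} if $\pi(\theta)$ maximizes $\Pin(\theta,\cdot)$ for each $\theta$, and $\theta^*$ maximizes $\theta\mapsto\Pp(\theta,\pi(\theta))$. We write $Q^*=Q(\theta^*,\pi(\theta^*))$.
\end{definition}

An equilibrium exists whenever $p\le1$ and $\mu$ has a density \cite[Theorem 1 and Lemma 1]{CJL}. Indeed, the profits are then continuous and the best replies in $[r\theta,\theta]$ have a closed graph. On this graph $\Pp\le r\theta\,\P(\psi>r\theta)\to0$ as $\theta\to\infty$, so $\Pp$ attains its maximum there.

\begin{notation}
We write $x=\log\theta$ and $S(x)=\P(u>x)$. Without insurance, the producer maximizes $e^xS(x)$. We denote its optimal price by $\theta_0=e^{x_0}$ and the resulting access by $Q_0=S(x_0)$. Under (H1) they are unique, by Lemma~\ref{lem:benchmark} below.
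\end{notation}

\section{Equilibria: access, prices, and examples}

\subsection{Access in subgame-perfect equilibria}

\begin{theorem}[Insurance does not expand access]\label{thm:main}
Assume \textup{(H1)--(H3)}. For every $r\in(0,1)$, every subgame-perfect equilibrium satisfies
\[
Q^*\le Q_0\qquad\text{and}\qquad\theta^*\ge\theta_0 .
\]
Both inequalities are strict if, in addition,
\begin{itemize}
\item[\textup{(a)}] $\log f$ is strictly concave on the interior of its support, and $Q_0<1$; and
\item[\textup{(b)}] either $\rho=0$ and $\P(p>r)>0$, or $\eps$ is unbounded above.
\end{itemize}
\end{theorem}

The proof follows three lemmata. Under (H1) we take $f$ right-continuous. It is bounded, and $-f$ is the right derivative of $S$. Define
\[
I(q):=f(S^{-1}(q)),\qquad q\in(0,1).
\]
This function is locally Lipschitz, and $I'(q)=-(\log f)'(S^{-1}(q))$ almost everywhere. Hence $I$ is concave (see also \cite{Bobkov}), and strictly concave under (a). We extend it continuously to $[0,1]$. Then $f(y)\le I(S(y))$ for every $y\in\R$, with equality when $0<S(y)<1$.

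\begin{lemma}[The market without insurance]\label{lem:benchmark}
Under \textup{(H1)}, $e^xS(x)$ has a unique maximizer $x_0$. Moreover, $I(q)>q$ on $(0,Q_0)$ and $I(q)<q$ on $(Q_0,1]$.
\end{lemma}

\begin{proof}
If $I(q)\le q$ for all $q$, the hazard rate $f/S$ is at most $1$. Then $S(x)\ge\kappa e^{-x}$ for some $\kappa>0$ and all large $x$, which contradicts $\E\psi<\infty$. So the concave function $I(q)-q$ is nonnegative at $0$ and positive somewhere. It is therefore positive on $(0,q_0)$ and negative on $(q_0,1]$ for some $q_0\in(0,1]$.

The right derivative of $e^xS(x)$ is $e^x(S(x)-f(x))$. It is positive to the left of the support of $f$, and has the sign of $S(x)-I(S(x))$ in its interior. The unique maximizer is thus the largest $x$ with $S(x)=q_0$.
\end{proof}

\begin{lemma}[Unequal discounts]\label{lem:jensen}
Assume \textup{(H1)}, and let $a$ be a real random variable. The right derivative of $\delta\mapsto e^\delta\,\E S(a+\delta)$ at $0$ is
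\[
D(a):=\E[S(a)-f(a)].
\]
If $\E S(a)>Q_0$, then $D(a)>0$. Under condition \textup{(a)}, the same holds if $\E S(a)=Q_0$ and $a$ is not almost surely constant.
\end{lemma}

\begin{proof}
The formula follows by bounded convergence. With $q=\E S(a)$, Jensen's inequality gives
\[
D(a)\ge q-\E I(S(a))\ge q-I(q),
\]
which is positive for $q>Q_0$ by Lemma~\ref{lem:benchmark}. Under (a) we have $I(Q_0)=Q_0$, and Jensen's inequality is strict unless $S(a)=Q_0$ almost surely. Since $0<Q_0<1$, that would force $a=x_0$.
\end{proof}

We turn to the insurer. It is convenient to parametrize a positive premium by $\eta\in\R$, through
\[
\log\pi=(1+\rho)x+\eta .
\]
Under (H2), the condition $p\psi>\pi$ reads $(1+\rho)(u-x)>\eta-\eps$. An agent therefore has access if and only if
\begin{equation}\label{eq:threshold}
u>x-\frac{(\eps-\eta)_+}{1+\rho}.
\end{equation}
The last term is the agent's discount. It is independent of $u$, and it grows when $\eta$ falls.

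\begin{lemma}[The insurer's best reply]\label{lem:reply}
Assume \textup{(H1)--(H3)}. Let $X$ be the set of log prices at which the insurer can earn a positive profit.
\begin{enumerate}
\item The set $X$ is open. If $x\notin X$, every best reply has $\A=0$.
\item If $x\in X$, the profit is strictly log-concave in $\eta$ on the interval where it is positive, and it has a unique maximizer $\eta(x)$.
\item The function $\eta$ is nonincreasing on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k(s)=\max\{-\rho s,-(1+\rho)s\}$. This function is convex, and it is nonincreasing because $\rho\ge0$. An agent insures if and only if $\eps>\eta+k(u-x)$. The insured mass is therefore
\[
H(x,\eta)=\E\,\bar G(\eta+k(u-x))=\int_\R f(x+s)\,\bar G(\eta+k(s))\dd s .
\]
It is continuous, so $X$ is open. If $x\notin X$, no premium above $r\theta$ attracts a positive mass, and by continuity neither does $r\theta$. A lower premium with positive sales makes a loss. This proves the first claim.

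Put $n(y)=(e^y-r)_+$. The positive part of $\Pin/\theta$ is
\[
\Pi(x,\eta)=n(\eta+\rho x)\,H(x,\eta).
\]
Since $\bar G$ is nonincreasing and log-concave and $k$ is convex, the integrand defining $H$ is log-concave in $(\eta,s)$. By Pr\'ekopa's theorem, $H(x,\cdot)$ is log-concave. The function $n$ is strictly log-concave where it is positive. Finally, $\Pi\le t\,\P(p>t)$ with $t=\pi/\theta$, and this tends to $0$ as $t\to\infty$. The second claim follows.

For the third, let $x<x'$ and $\eta<\eta'$. Symmetrizing the double integral gives
\[
H(x,\eta')H(x',\eta)-H(x,\eta)H(x',\eta')=\iint_{s<s'}F(s,s')\,\Gamma(s,s')\dd s\dd s',
\]
where
\begin{align*}
F(s,s')&=f(x+s')f(x'+s)-f(x+s)f(x'+s'),\\
\Gamma(s,s')&=\bar G(\eta+k(s))\,\bar G(\eta'+k(s'))-\bar G(\eta+k(s'))\,\bar G(\eta'+k(s)).
\end{align*}
Both are nonnegative by \eqref{eq:four}, since $k(s')\le k(s)$. Applying \eqref{eq:four} also to $n$, we obtain
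\[
\Pi(x,\eta')\,\Pi(x',\eta)\ge\Pi(x,\eta)\,\Pi(x',\eta').
\]
Suppose that $x,x'\in X$, $\eta=\eta(x)$ and $\eta'=\eta(x')$. By uniqueness of the maximizers, the left side would be strictly smaller than the right side. Hence $\eta(x')\le\eta(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The producer can charge $\theta_0$, where access is at least $Q_0$. Hence
\begin{equation}\label{eq:participation}
\theta^*Q^*\ge\theta_0Q_0>0 .
\end{equation}
Let $x^*=\log\theta^*$, set $\eta(x)=+\infty$ for $x\notin X$, and define
\[
a:=x^*-\frac{(\eps-\eta(x^*))_+}{1+\rho}.
\]
By \eqref{eq:threshold} and independence, $Q^*=\E S(a)$.

For small $\delta>0$ we have $\eta(x^*+\delta)\le\eta(x^*)$. This is Lemma~\ref{lem:reply} if $x^*\in X$, and it is trivial otherwise. By \eqref{eq:threshold}, if the producer deviates to $\theta^*e^\delta$, access after the insurer's reply is at least $\E S(a+\delta)$. The deviation is unprofitable, so $e^\delta\,\E S(a+\delta)\le\E S(a)$. Therefore
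\begin{equation}\label{eq:foc}
D(a)\le0 .
\end{equation}
Lemma~\ref{lem:jensen} gives $Q^*\le Q_0$, and \eqref{eq:participation} then gives $\theta^*\ge\theta_0$.

Now assume (a) and (b), and suppose that $Q^*=Q_0$. By Lemma~\ref{lem:jensen}, $a$ is constant. As $\eps$ has no atoms, $\eps\le\eta(x^*)$ almost surely, and so $S(x^*)=Q_0>0$.

If $\eps$ is unbounded above, then $H>0$ everywhere. Thus $x^*\in X$ and $\eta(x^*)$ is finite, a contradiction. If $\rho=0$, insuring requires $\eps>\eta(x^*)$, so the insurer earns nothing. But $\P(p>t)>0$ for some $t>r$, and the premium $t\theta^*$ profitably attracts a mass of at least $\P(p>t)S(x^*)>0$. This is again a contradiction. Thus $Q^*<Q_0$, and $\theta^*>\theta_0$ by \eqref{eq:participation}.
\end{proof}

\begin{corollary}[Who pays]
Assume \textup{(H1)--(H3)}, and evaluate surplus at the true incidence $r$. In every subgame-perfect equilibrium, almost every agent is weakly worse off than without insurance. Total surplus, including both firms' profits, is also weakly lower.
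\end{corollary}

\begin{proof}
If a positive mass insures, then $\pi(\theta^*)\ge r\theta^*$. So almost every agent has expected surplus at most $r(\psi-\theta^*)_+\le r(\psi-\theta_0)_+$. Total surplus is $r\,\E[\psi\one_{\{\text{access}\}}]$. Among events of probability at most $Q_0$, this expression is maximized by $\{\psi>\theta_0\}$.
\end{proof}

An agent with a high $p$ may still prefer the market with insurance when using their own weight $p$. The corollary does not count this subjective benefit.

\begin{remark}[Subsidies, costs and caps]
If the state pays a fixed fraction, less than one, of claims or of premiums, the insurer solves the same problem with a smaller $r$. The inequalities $Q^*\le Q_0$ and $\theta^*\ge\theta_0$ therefore hold at every subsidy rate.

With a production cost $c>0$, the producer's profit is multiplied by the increasing factor $1-c/\theta$. The same deviation shows that access is still at most the \emph{zero-cost} benchmark $Q_0$. We make no claim about the uninsured benchmark with cost $c$.

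A price cap at or below $\theta_0$ guarantees access of at least $Q_0$. Under any cap, the proof shows that access can exceed $Q_0$ only if the cap binds.
\end{remark}

\subsection{Does the insurer gain from cost-sharing?}

Full coverage is imposed in \cite{CJL}. An insurer facing two-dimensional private information might prefer to screen with co-payments or random denials. This could change its reaction to the drug price, and with it the conclusion of Theorem~\ref{thm:main}.

\begin{definition}[Contracts and menus]
Given $\theta>0$, a \emph{contract} consists of a premium $\pi\ge0$ and the law of a co-payment $C\in[0,\theta]$, drawn independently at diagnosis. The agent is treated if $\psi>C$, in which case the agent pays $C$ and the insurer pays $\theta-C$. The agent's payoff is $p\,\E(\psi-C)_+-\pi$. A \emph{menu} is a set of contracts that contains the null contract $(0,\theta)$, and from which each agent selects, measurably, a most preferred element.
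\end{definition}

\begin{theorem}[Optimality of full coverage]\label{thm:menus}
Assume \textup{(H1)} and \textup{(H2)}, and that $\eps$ has a log-concave density. At every $\theta>0$, no menu earns more than the best single full-coverage contract. Every optimal menu gives almost every agent the same treatment and payments as that contract does. Consequently, Theorem~\ref{thm:main} also holds in the game where the insurer replies with a menu.
\end{theorem}

\begin{proof}
Fix $\theta=e^x$ and a menu. Put $v=\psi\wedge\theta$ and $w=pv$.

\textit{Step 1: a bound for each agent.} Relative to the null contract, a contract $(\pi,C)$ gives the agent
\[
p\,\E(v-C)_+-\pi=w\chi(v)-\pi,\qquad\text{where }\chi(v):=\E(1-C/v)_+\in[0,1].
\]
The function $\chi$ is nondecreasing. Since $v\le\theta$, the expected claim $r\,\E[(\theta-C)\one_{\{C<\psi\}}]$ is at least $r\theta\chi(v)$.

Let $U(w,v)$ be the supremum of $w\chi(v)-\pi$ over the menu. It lies in $[0,w]$, is convex in $w$, and is nondecreasing in $v$. Let $U'(w,v)\in[0,1]$ be its right derivative in $w$. The number $\chi(v)$ of the chosen contract is a subgradient of $U(\cdot,v)$ at $w$. Given $\psi$, the variable $w$ has a density, so $\chi(v)=U'(w,v)$ almost surely. The insurer's profit is therefore at most
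\begin{equation}\label{eq:agentbound}
\E\big[(w-r\theta)\,U'(w,v)-U(w,v)\big].
\end{equation}

\textit{Step 2: reduction to one dimension.} We have $\log w=\eps+j(u)$, where $j(u)=\rho u+(u\wedge x)$ is continuous and nondecreasing. Let $g$ be the density of $\eps$. The pair $(u,\log w)$ has density $\lambda(s,\ell)=f(s)g(\ell-j(s))$. By \eqref{eq:four},
\[
\lambda(s,\ell)\lambda(s',\ell')\ge\lambda(s',\ell)\lambda(s,\ell')\qquad\text{for }s<s',\ \ell<\ell'.
\]
The variable $w$ has a density $\phi$ that is positive on an interval $(w_-,w_+)$ and zero outside it. On this interval, the last inequality says that the conditional law of $u$ given $w$ increases in the likelihood ratio order. Hence the conditional $\tau$-quantile $V(y,\tau)$ of $v$ given $w=y$ is nondecreasing in $y$. If $\tau$ is uniform and independent of $w$, then $(w,V(w,\tau))$ has the law of $(w,v)$.

Set $U_\tau(y)=U(y,V(y,\tau))$ and $\chi_\tau(y)=U'(y,V(y,\tau))$. For $y<y'$,
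\[
U_\tau(y')-U_\tau(y)\ge U(y',V(y,\tau))-U(y,V(y,\tau))\ge(y'-y)\chi_\tau(y).
\]
So $U_\tau$ is nonnegative and nondecreasing, with derivative at least $\chi_\tau$ almost everywhere. It follows that $U_\tau(y)\ge\int_{w_-}^y\chi_\tau$.

Let $R(y)=(y-r\theta)\P(w>y)=\Pin(\theta,y)$. By Fubini's theorem, \eqref{eq:agentbound} is at most
\begin{equation}\label{eq:virtual}
\int_0^1\!\!\int_{w_-}^{w_+}\chi_\tau(y)\big[(y-r\theta)\phi(y)-\P(w>y)\big]\dd y\dd\tau
=-\int_0^1\!\!\int_{w_-}^{w_+}\chi_\tau(y)R'(y)\dd y\dd\tau .
\end{equation}

\textit{Step 3: optimization.} If $x\in X$, let $\pi^*\in[w_-,w_+)$ be the optimal premium. Otherwise $w_+\le r\theta$, and we set $\pi^*=w_+$. We claim that $R'>0$ almost everywhere on $(w_-,\pi^*)$, and $R'<0$ almost everywhere on $(\pi^*,w_+)$. For $y\le r\theta$ this is clear from the formula for $R'$. For $y>r\theta$ it follows from the strict log-concavity in Lemma~\ref{lem:reply}.

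Since $R$ tends to $0$ at $w_+$ and $0\le\chi_\tau\le1$, the quantity \eqref{eq:virtual} is at most $R(\pi^*)$. Equality requires $\chi(v)=\one_{\{w>\pi^*\}}$ for almost every agent.

An agent with $\chi(v)=0$ has $C\ge v$ almost surely and, since $U\ge0$, pays no premium. This is the uninsured outcome. Agents with $\chi(v)=1$ have $C=0$ almost surely, and they all pay the lowest premium at which full coverage is offered. If they have positive mass, this premium equals $\pi^*$, because the profit is $R(\pi^*)$.

Thus access at every price is the same in the menu game as in the original game, and Theorem~\ref{thm:main} carries over.
\end{proof}

\subsection{Competition and negotiation}

One might attribute Theorem~\ref{thm:main} to double marginalization, or to the producer's moving first. We now remove these features. We no longer need (H3), and we weaken (H2) to:
\begin{itemize}
\item[(H2$'$)] $p=\zeta(u,\xi)$, where $\xi$ is independent of $u$ and each $\zeta(\cdot,\xi):\R\to[0,\infty]$ is nondecreasing.
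\end{itemize}
By taking conditional quantiles, such a representation is available whenever the law of $p$ given $\psi$ is stochastically increasing in $\psi$. In particular, $p$ may be independent of $\psi$ and have any law.

\begin{definition}[Offer]
An \emph{offer} consists of a price $\theta>0$ and a finite menu of contracts $(\pi_j,c_j)$ with deterministic co-payments. Each contract must be self-financing: $\pi_j\ge r(\theta-c_j)$. Agents break ties between contracts by the lowest index.
\end{definition}

\begin{theorem}[Both firms prefer higher prices]\label{thm:bargain}
Assume \textup{(H1)} and \textup{(H2$'$)}, and consider an offer with access $Q>Q_0$. Multiply the price, the premiums and the co-payments by $e^\delta$. For all small $\delta>0$, the producer's profit strictly increases. The insurer's profit does not decrease, and it strictly increases if it was positive.

Consequently, access is at most $Q_0$ in each of the following cases.
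\begin{enumerate}
\item Premiums and co-payments are fixed multiples of the price, as with the competitive premium $\pi=r\theta$, and the producer chooses the price optimally.
\item The offer is Pareto efficient for the two firms, either among all offers or among full-coverage offers. This includes maximization of their joint profit.
\item The offer maximizes the insurer's profit in either of these classes subject to $\Pp\ge r\theta_0Q_0$, and this maximum is positive.
\end{enumerate}
\end{theorem}

The third case includes the program used to compute dictatorial equilibria in \cite[Section 4.1]{CJL}.

\begin{proof}
The three consequences follow from the first assertion, since each class of offers is invariant under scaling.

\textit{Step 1: the producer.} Let $m(p)=\min_j(c_j+\pi_j/p)\in(0,\theta]$. This function is continuous and nonincreasing, and we extend it by continuity to $[0,\infty]$. An agent with $\psi>m(p)$ selects a minimizing contract $j(p)$ and has access. An agent with $\psi<m(p)$ buys nothing. After scaling, the threshold becomes $e^\delta m(p)$ and $j(p)$ is unchanged.

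The function $s\mapsto e^s-m(\zeta(s,\xi))$ is strictly increasing. Let $a=a(\xi)$ be the point where it changes sign, which is almost surely finite. Then $Q=\E S(a)$. If $u>a+\delta$, then
\[
e^{u-\delta}>m(\zeta(u-\delta,\xi))\ge m(p),
\]
so the agent has access after scaling. The producer's new profit is thus at least $r\theta e^\delta\,\E S(a+\delta)$. By Lemma~\ref{lem:jensen}, it exceeds $r\theta Q$ for small $\delta>0$.

\textit{Step 2: margins increase with $p$.} Let $M(p)=\pi_{j(p)}-r(\theta-c_{j(p)})\ge0$. If $p<r$, comparison with the null contract gives $\pi_{j(p)}\le p(\theta-c_{j(p)})$, so $M(p)=0$. Now let $r\le p<p'$, with choices $j$ and $j'$. Adding the two optimality inequalities gives $c_{j'}\le c_j$. Optimality of $j$ at $p$ then gives
\[
M(p')-M(p)\ge(p-r)(c_j-c_{j'})\ge0 .
\]
So $M$ is a finite nonnegative combination of indicators of upper half-lines $J$, each with a left endpoint $t\ge r$. It suffices to show, for each such $J$, that $e^\delta N(\delta)>N(0)$ for small $\delta>0$ whenever $N(0)>0$, where
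\[
N(\delta):=\P\big(p\in J,\ e^{u-\delta}>m(p)\big).
\]

\textit{Step 3: the insurer.} Include $\infty$ in $J$, and define
\[
b=\inf\{s:\zeta(s,\xi)\in J\}\in[-\infty,\infty],\qquad\ell=\log m(t),\qquad a'=a\wedge\ell .
\]
On $J$ we have $m\le e^\ell$. Together with Step 1, this gives
\[
N(\delta)\ge\E S\big((a'+\delta)\vee b\big).
\]
Equality holds at $\delta=0$, because $N(0)=\E S(a\vee b)\le\E S(a'\vee b)$. Let $B=\{b\le a'\}$. We claim that
\begin{equation}\label{eq:sandwich}
\{a<\ell\}\subset B\subset\{a\le\ell\}.
\end{equation}
If $a<\ell$, every $s\in(a,\ell)$ has $m(\zeta(s,\xi))<e^s<m(t)$. Thus $\zeta(s,\xi)>t$, and $b\le a=a'$. If $a>\ell$, every $s\in(\ell,a)$ has $m(\zeta(s,\xi))>e^s>m(t)$. Thus $\zeta(s,\xi)<t$, and $b\ge a>a'$. This proves \eqref{eq:sandwich}.

In particular $a'=a$ on $B$. The right derivative at $0$ of $e^\delta\,\E S((a'+\delta)\vee b)$ is therefore
\[
\E\big[(S(a)-f(a))\one_B\big]+\E\big[S(b)\one_{B^c}\big].
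\]
If $\P(B)=0$, this equals $N(0)>0$. Otherwise \eqref{eq:sandwich} implies $\E[S(a)\mid B]\ge Q>Q_0$. The first term is then positive by Lemma~\ref{lem:jensen}, applied to the law of $a$ given $B$, and the second is nonnegative.
\end{proof}

\subsection{Examples where insurance expands access}

We show that none of (H1)--(H3) can be dropped from Theorem~\ref{thm:main}. For (H1) there is a converse. Replacing $\psi$ by $\psi^\sigma$ changes the level of inequality while keeping the shape of the law of $\log\psi$, and the next theorem identifies the shapes for which the conclusion always holds.

\begin{theorem}[Necessity of log-concavity]\label{thm:converse}
Let $\log\psi$ have a positive $C^2$ density $f$ on $\R$ with strictly increasing hazard rate $h=f/S$. The following are equivalent.
\begin{enumerate}
\item The density $f$ is log-concave.
\item For every $r\in(0,1)$, every $\sigma>0$ with $\E\psi^\sigma<\infty$, and every $p\le1$ independent of $\psi$ such that $\log p$ has a log-concave density, all subgame-perfect equilibria of the population $(p,\psi^\sigma)$ satisfy $Q^*\le Q_0$.
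\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:main}. Conversely, suppose that $(\log f)''(y)>0$ at some $y$. After replacing $\psi$ by $\psi^{h(y)}$, we may assume that $h(x_0)=1$ and $(\log f)''(x_0)>0$ at some point $x_0$. Since $h$ is strictly increasing, $\E\psi<\infty$, and $e^xS(x)$ strictly increases up to $x_0$ and strictly decreases afterwards. The function $I=f\circ S^{-1}$ is strictly convex near $Q_0=S(x_0)$.

Take $p=re^{\delta(2+Z)}$, where $Z$ is uniform on $[0,1]$ and $\delta>0$ is small. An equilibrium exists. As the insurer does not sell below $r\theta$, access is at most $S(x-3\delta)$. Hence $e^{x^*}S(x^*-3\delta)\ge e^{x_0}S(x_0)$, which forces $x^*\to x_0$ as $\delta\to0$.

Let $|x-x_0|\le1$. Write a profitable premium as $r\theta e^{\delta(2+s)}$, with $-2<s<1$. The insured mass is
\[
\int_{s\vee0}^1S(x-\delta(z-s))\dd z .
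\]
Its logarithmic derivative in $s$ is $O(\delta)$ for $s<0$. For $s>0$ the mass equals $\int_0^{1-s}S(x-\delta z)\dd z$, whose integrand is increasing, so the logarithmic derivative is at most $-1$. The logarithmic derivative of the margin is $\delta/(1-e^{-\delta(2+s)})$. It is at least $1/2$ for $s<0$ and, for small $\delta$, less than $1$ for $s>0$.

The best reply is therefore $s=0$, and access near $x_0$ equals $\E S(x-\delta Z)$. The producer's first-order condition and the strict Jensen inequality give
\[
Q^*=\E f(x^*-\delta Z)=\E I\big(S(x^*-\delta Z)\big)>I(Q^*).
\]
Thus $h(S^{-1}(Q^*))<1$, that is, $Q^*>Q_0$.
\end{proof}

Since $(\log f)''=(\log h)''-h'$, there are increasing hazard rates for which $f$ is not log-concave. So (H1) cannot be weakened to the usual assumption of increasing price elasticity. In the next two examples, insurance even lowers the price.

\begin{example}[Negative dependence]\label{ex:negative}
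Fix $\alpha\in(0,1)$ and $r\le1/e$. Let $u$ be uniform on $[0,2]$, so that $x_0=1$ and $Q_0=1/2$. Let $p=re^{\alpha(1-u)-\delta Z}$, with $Z$ independent and uniform on $[0,1]$. For $\delta>0$ all hypotheses hold, except that $\rho=-\alpha$.

If $x\ge1$, every agent with $\psi\le\theta$ has $p\psi\le r\theta$. Insurance then adds no patients, and $\theta Q\le e/2$.

Now let $x=1-s$ with $s>0$ small, and first take $\delta=0$. The premium $r\theta e^{\alpha s-d}$, for $0\le d\le\alpha s$, attracts the agents with $-d/(1-\alpha)<u-x<d/\alpha$. Higher premiums attract nobody. The insurer thus maximizes $d(e^{\alpha s-d}-1)$, whose unique maximizer is $d=\alpha s/2+O(s^2)$. For small $s$,
\[
\theta Q=\frac{e^{1-s}}2\Big(1+s+\frac d{1-\alpha}\Big)=\frac e2\Big(1+\frac{\alpha s}{2(1-\alpha)}+O(s^2)\Big)>\frac e2 .
\]
Fix such an $s$. As $\delta\to0$, access and the insurer's profit converge uniformly in $d$. The best replies therefore converge, and the inequality persists for small $\delta>0$. Every equilibrium then has $\theta^*<\theta_0$ and $Q^*\ge S(x^*)>Q_0$. As $\alpha$ can be arbitrarily small, the threshold $\rho\ge0$ is exact.
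\end{example}

\begin{example}[Non-monotone hazard rate]\label{ex:hazard}
Let $\psi\sim\mathrm{Exp}(1)$, so that $\theta_0=1$ and $Q_0=1/e$. For $\theta\in[1/2,2]$ define
\[
\Phi(\theta)=\max_{r\le t\le1}\,(t-r)\int_t^1e^{\theta(1-t/y)}\dd y,\qquad
L(\theta,t)=\int_t^1\big(e^{\theta(1-t/y)}-1\big)\dd y .
\]
By compactness, there is $\kappa>0$ such that all maximizers lie in $[r+\kappa,1-\kappa]$ and $\Phi$ increases with slope at least $\kappa$. The function $L$ is strictly decreasing in $t$.

For small $\delta>0$ put $p_\delta=r+\delta\,\Phi(1-\delta^{2/3})$. Let $p$ be independent of $\psi$, uniform on $[0,1]$ with probability $\delta$, and uniform on $[p_\delta,p_\delta+\delta^2]$ otherwise. Then (H1) and (H2) hold. With $t=\pi/\theta$,
\[
\frac{\Pin}{\theta e^{-\theta}}=(t-r)\,\E\big[e^{\theta(1-t/p)}\one_{\{p>t\}}\big].
\]
Its maximum over $t\le p_\delta+\delta^2$ is $\delta\,\Phi(1-\delta^{2/3})+O(\delta^2)$. Its maximum over larger $t$ is $\delta\,\Phi(\theta)$. We compare three ranges of prices.
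\begin{itemize}
\item[-] At $\theta=1-2\delta^{2/3}$, the insurer chooses $t\le p_\delta+\delta^2$. Since $\theta e^{-\theta}=e^{-1}-O(\delta^{4/3})$, we get $\theta Q\ge e^{-1}(1+\delta L(1,r)+o(\delta))$.
\item[-] For $\theta\in[1,2]$, the insurer chooses $t\ge r+\kappa$. Then
\[
\theta Q\le\theta e^{-\theta}\big(1+\delta L(\theta,r+\kappa)\big)\le e^{-1}\big(1+\delta L(1,r+\kappa)+O(\delta^2)\big),
\]
because $L$ is Lipschitz and $\theta e^{-\theta}$ has a nondegenerate maximum at $1$.
\item[-] For $\theta\ge2$, we have $\theta Q\le\theta e^{-\theta r/(p_\delta+\delta^2)}+\delta\theta e^{-r\theta}\le2e^{-2}+o(1)$.
\end{itemize}
For small $\delta$, every equilibrium therefore has $\theta^*<1$ and $Q^*>1/e$.
\end{example}

\subsection{How large can the loss be?}

\begin{example}[Collapse of access]\label{ex:collapse}
Let $\mu=\mathrm{Beta}(\beta,1)\otimes\mathrm{Exp}(1)$ and $r=\beta^2$, with $\beta\le1/2$. Hypotheses (H1)--(H3) hold and $Q_0=1/e$. We show that $Q^*\to0$ as $\beta\to0$.

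At the price $\theta=1/r$, the premium $2$ earns at least $\P(p>1/2)\P(\psi>4)\ge\kappa\beta$, for an absolute constant $\kappa>0$. By the Cauchy--Schwarz inequality, any premium earns at most $(\A\,\E[p^2\psi^2])^{1/2}\le(\A\beta)^{1/2}$. The best reply thus has $\A\ge\kappa^2\beta$.

Since the producer can choose this price, $\theta^*\ge\theta^*Q^*\ge\kappa^2/\beta$. Any premium paid in equilibrium is at least $r\theta^*\ge\kappa^2\beta$. An agent with access must then have $\psi>\kappa^2/\beta$ or $p>\beta^2$. Hence
\[
Q^*\le e^{-\kappa^2/\beta}+1-\beta^{2\beta}\longrightarrow0 .
\]
\end{example}

\begin{remark}[The loss is at least the selection]
Assume (H2) and (H3), and let $\psi$ be exponential. In the proof of Theorem~\ref{thm:main}, $q:=S(a)$ is the probability of access given $\eps$, and $f(a)=-q\log q$. Inequality \eqref{eq:foc} becomes
\[
Q^*\le Q_0\,e^{-K},\qquad K=\E\Big[\frac q{Q^*}\log\frac q{Q^*}\Big].
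\]
Here $K$ is the relative entropy of the law of $\eps$ among treated patients with respect to its law in the population.
\end{remark}

\section{Comparison with numerical results}

The simulations in \cite[Section 4.2]{CJL} use independent Beta--exponential and Beta--Pareto populations, all of which satisfy (H1)--(H3). In the exponential case, Theorem~\ref{thm:main} gives $Q^*<1/e\approx0.368$, and Theorem~\ref{thm:bargain} bounds dictatorial access by $1/e$. The values of $\A^*+\T^*$ reported there are as follows.

\begin{center}\small
\begin{tabular}{l|l|l|l}
Section of \cite{CJL} & $\mu$ & equilibrium type & reported access\\ \hline
4.2.1 & $\mathrm{Beta}(2,3)\otimes\mathrm{Exp}(\lambda)$ & subgame-perfect & $0.389$\\
4.2.2 & $\mathrm{Beta}(s_1,2)\otimes\mathrm{Exp}(1)$ & subgame-perfect & $0.330$ to $0.367$\\
4.2.3 & $\mathrm{Beta}(s_1,2)\otimes\mathrm{Exp}(1)$ & dictatorial & $0.275$ to $0.358$
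\end{tabular}
\end{center}

The last two rows agree with our theorems. The first does not, but it is also inconsistent with the prices reported alongside it. For $\lambda=1$ these are $\theta=1.113$ and $\pi=0.540$. The identity $\T=e^{-\theta}\,\P(p\le\pi/\theta)$ then gives $\T\approx0.218$ under $\mathrm{Beta}(2,3)$, whereas the reported value is $0.157$. The latter is what $\mathrm{Beta}(2,2)$ gives, so the shares appear to have been evaluated under that law. Numerical integration under $\mathrm{Beta}(2,3)$ at the same prices gives access of about $0.36$, below $1/e$.

\section{Conclusions and Perspectives}

For populations satisfying (H1)--(H3), voluntary insurance against a costless monopolist does not increase the number of treated patients. Proportional subsidies, fair premiums and efficient negotiation do not change this. When the residual has a log-concave density, neither does freedom of contract design. A cap at the uninsured monopoly price does protect access.

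Within this model, an access argument for insurance without price control must therefore rest on a failure of one of the hypotheses. A natural candidate is negative dependence, where those who can pay less for the drug place more weight on being covered. This makes the sign of $\rho$ an important quantity to estimate.

Our results do not cover heterogeneous true risk, which creates adverse selection. Nor do they cover reservation prices that are partly learned at diagnosis, which bring in the two-part tariff effect of \cite{LS}. How much of either is needed to reverse the conclusion remains open.

\end{document}
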